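# Unavoidable Upsampling Defects of Nonlinear Convolutional Decoder Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when training can remove the defects that upsampling introduces into a convolutional decoder. The decoder has $C$ latent channels and total upsampling ratio $s$. Its weights, depth, width, kernel sizes and continuous activations are arbitrary. We construct an integer that counts the degrees of freedom transported by a nonlinear local map, and we obtain three results. First, unless $s^2$ divides $C$, every decoder loses latent information, draws a checkerboard, or generates an image whose translate it cannot generate. For a $\Lambda$-Lipschitz decoder, one of these defects is at least $\Lambda^{-k}$, where $k$ is an absolute constant. The divisibility condition is sharp, and polynomial dependence on $\Lambda$ is necessary. Second, a single large sample of an invertible decoder with $s^2\nmid C$ exhibits a spectral peak at a frequency of the upsampling grid, after one local filter. The same holds for every nonconstant analytic network with $C<s^2$. Third, non-invertible ReLU networks can escape: with one latent channel and any $s$, they approximate every stationary image distribution by exactly stationary outputs.

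## 1 Introduction

This study asks whether a convolutional decoder can hide its upsampling grid. Tang et al. (2023) proved that upsampling copies the fundamental frequency of a feature map to a lattice of higher frequencies, and that subsequent convolutions propagate the copies. They suggested that this could distinguish generated images from real ones. Their propagation rule omits activations, and their conclusions describe trends rather than individual networks. This leaves open whether suitably trained nonlinear layers can erase the grid.

We answer the question by counting degrees of freedom. If a decoder preserves its latent code and its outputs are closed under one-pixel shifts, then the code can be moved by $1/s$ of a site. We show that a certain combination of such moves transports exactly $C/s^2$ degrees of freedom along a line. We also show that this number is an integer, even when the moves are nonlinear and only approximately invertible. This leads to the first two conclusions below, and the third marks their limit.

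• *Problem in representing shifted images.* If $s^2\nmid C$, then information loss, checkerboard patterns and aliasing cannot all be small. The lower bound involves the decoder only through its modulus of continuity. It does not decrease with depth, width, receptive field, $C$ or $s$.

• *Problem in hiding the repeated frequencies.* Every invertible decoder with $s^2\nmid C$ leaves a peak at one of the frequencies identified by Tang et al. The peak is exposed by one convolution followed by a sinusoid, and it survives Gaussian noise. For analytic activations such as tanh, SiLU and GELU, invertibility is unnecessary when $C<s^2$.

• *The exception for non-invertible ReLU decoders.* A ReLU decoder that discards latent information can hide the grid from every statistical test, while approximating any stationary image distribution.

These statements concern individual networks, with no randomness in the weights. They apply to decoders that can run on arbitrarily large canvases, so global attention and image-wide normalization are not covered. The lower bound is a worst case over latent codes, and we have not computed $k$.

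**Discussions on two types of shift symmetry.** Alias-free architectures usually prescribe a fractional shift of the latent code and ask the decoder to commute with it. We ask only that each shifted output be close to the output of *some* latent code. An obstruction to this weaker symmetry applies to every fractional shift rule, including learned nonlinear ones.

## 2 Related work

Many studies observed upsampling artifacts and used them to detect generated images (Odena et al., 2016; Durall et al., 2020; Frank et al., 2020). Others found that architectural changes reduce the spectral discrepancies (Chandrasegaran et al., 2021; Schwarz et al., 2021). Karras et al. (2021) and Zhou et al. (2025) built approximately alias-free generators and autoencoders. Lu et al. (2020) proved that common generator layers preserve periodic stationarity, which does not exclude full stationarity. **In comparison, we give conditions under which no choice of weights removes the grid.**

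The closest results concern linear synthesis. Extending Aldroubi et al. (2011) and Tessera and Wang (2014), Hardin et al. (2018) studied frames of lattice translates whose span is invariant under a finer lattice. They proved that some generator is poorly localized unless the lattice index divides the minimal number of generators. Thus the divisibility condition is known in the linear, exactly invariant case. Their proof compares matrix ranks at each frequency, and a nonlinear decoder has no such matrices. In comparison, our theorem holds for continuous nonlinear maps and for approximate invariance.

Our proof borrows from the index theory of reversible and quantum cellular automata (Kari, 1996; Gross et al., 2012). Truncating an automaton by swaps with a second copy goes back to Kari (1996) and Arrighi et al. (2011). Boundary indices of half-plane truncations appear in Kapustin and Xu (2025), Shirley et al. (2025) and Tu et al. (2025). Our commutator pairing is modeled on Milnor (1971). The automaton indices count finitely many states or matrix dimensions. We replace this count by a homological dimension, combining the Künneth argument for factors of manifolds (Raymond, 1960) with interleavings from persistent homology (Chazal et al., 2009).

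## 3 Shifts in the latent domain

**Preliminary 1, decoder.** A latent code is $z\in(\mathbb R^C)^{\mathbb Z^2}$, and an image is $x\in(\mathbb R^c)^{\mathbb Z^2}$. The norm $\|\cdot\|$ is the supremum over sites and channels. Let $Q=\{z:\|z\|\le1\}$. The shifts are $(\sigma_vz)_i=z_{i-v}$ and $(\tau_tx)_p=x_{p-t}$.

**Assumption 3.1.** *The decoder $D:Q\to(\mathbb R^c)^{\mathbb Z^2}$ is continuous for the product topologies, and $D\sigma_v=\tau_{sv}D$ for all $v\in\mathbb Z^2$.*

A *finite network* consists of finitely many convolutions, upsampling layers, skip connections and continuous sitewise operations. Every finite network satisfies the assumption. Infinite receptive fields with fading influence are also allowed.

**Preliminary 2, three defects.** A *modulus* is a concave increasing homeomorphism $w$ of $[0,\infty)$ with $w(a)\ge2a$. We write $w^k$ for its $k$-th iterate and $w^{-k}$ for the inverse of that iterate. The decoder has modulus $w$ if $\|Dz-Dz'\|\le w(\|z-z'\|)$. Every decoder has one (Appendix A.4).

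Let $\Gamma$ be a group of shifts with $s\mathbb Z^2\subseteq\Gamma\subseteq\mathbb Z^2$, and let $q=[\Gamma:s\mathbb Z^2]$. The main case is $\Gamma=\mathbb Z^2$ and $q=s^2$. For an amplitude $0<r\le1$, define

$$
\begin{aligned}
\mathrm{Loss}&=\sup_{z,z'\in Q}\big(\|z-z'\|-w(\|Dz-Dz'\|)\big),\\
\mathrm{Check}&=\max_{t\in\Gamma}\|\tau_tD(0)-D(0)\|,\\
\mathrm{Alias}_r&=\max_{t\in\Gamma}\ \sup_{\|z\|\le r}\ \inf_{z'\in Q}\|\tau_tDz-Dz'\|.
\end{aligned}
$$

If an encoder with modulus $w$ recovers every code within error $\eta$, then $\mathrm{Loss}\le2\eta$. The second defect is the checkerboard drawn from a constant code. The third is the distance from shifted outputs to the range of the decoder.

### 3.1 The divisibility law

**Theorem 3.2** (Proof in Appendix A.3). *There is an absolute constant $k$ with the following property. If a decoder has modulus $w$ and $q\nmid C$, then for every $0<r\le1$,*

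$$
\max\{\mathrm{Loss},\ \mathrm{Check},\ \mathrm{Alias}_r\}\ \ge\ w^{-k}(r).
$$

*In particular, for $w(a)=\Lambda a$ with $\Lambda\ge2$, the maximum is at least $r\Lambda^{-k}$.*

*Understanding the divisibility condition.* Take two copies of the latent grid, which we call sheets. Above a horizontal line, move the first sheet up and the second down, like a conveyor belt. This motion commutes with a horizontal shift of the first sheet, except along the line. For moves by one latent site, the commutator shifts one row and so transports $C$ real numbers. The amount transported is an integer and is additive in each move. For moves by $1/s$ of a site, it must therefore equal $C/s^2$.

### 3.2 Exactly invertible decoders

We call $D$ *invertible* if its domain is $Q$ or all of $(\mathbb R^C)^{\mathbb Z^2}$, it satisfies Assumption 3.1 there, and it is a homeomorphism onto a closed set. On $Q$, this just means that $D$ is injective. On the whole space, it holds whenever a continuous encoder $E$ satisfies $ED=\mathrm{id}$.

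**Corollary 3.3** (Proof in Appendix A.4). *If the range of an invertible decoder is invariant under $\Gamma$, then $q$ divides $C$.*

No condition on $D(0)$ is needed here.

## 4 Representation problems

From now on $\Gamma=\mathbb Z^2$, except in Section 5.1 and Appendices A.1–A.4.

### 4.1 Effects of the channel number and the upsampling ratio

For a stable decoder, aliasing grows in proportion to the signal.

**Corollary 4.1** (Proof in Appendix A.5). *Let $s^2\nmid C$ and $\Lambda\ge2$. Let a finite network satisfy*

$$
\Lambda^{-1}\|z-z'\|\le\|Dz-Dz'\|\le\Lambda\|z-z'\|
$$

*for all bounded codes. For every $\rho>\Lambda^k\,\mathrm{Check}$, there are a code $z$ with $\|z\|\le\rho$ and a shift $t$ such that*

$$
\|\tau_tDz-Dz'\|\ge\tfrac12\rho\Lambda^{-k}\qquad\text{for every bounded code }z'.
$$

**(Conclusion)** At fixed conditioning, longer anti-aliasing filters and larger networks cannot drive worst-case aliasing to zero. The obstruction covers every shape with $C<s^2$, including the shape $C=4$, $s=8$ common in latent diffusion (Rombach et al., 2022).

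### 4.2 Effects on the spectrum of one generated image

A random field is *stationary* if its law is invariant under all shifts of its grid. For an image $X$ and a finitely supported real kernel $\xi$, define

$$
Y_t=\exp\Big(\mathrm i\sum_p\langle\xi_p,X_{p+t}\rangle\Big),\qquad
H^{(N)}_{uv}=\sum_{t\in\{0,\dots,N-1\}^2}Y_t\,e^{-2\pi\mathrm i(ut_1+vt_2)/N}.
$$

**Theorem 4.2** (Proof in Appendix A.6). *Let $Z$ be a stationary ergodic latent field, and let $X=DZ$. Assume either of the following.*

*(a) $D$ is invertible, $s^2\nmid C$, and the support of $Z$ is the whole domain of $D$.*

*(b) $D$ is a finite network with real-analytic operations, $D$ is not a constant map, $C<s^2$, and all finite marginals of $Z$ have densities.*

*Then $X$ is not stationary. Moreover, there are a deterministic kernel $\xi$, a nonzero $\kappa\in\{0,\dots,s-1\}^2$ and a constant $\gamma\ne0$ such that, almost surely,*

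$$
N^{-2}H^{(N)}_{\kappa_1N/s,\ \kappa_2N/s}\longrightarrow\gamma\qquad(N\to\infty,\ s\mid N).
$$

*The limit remains nonzero after adding independent Gaussian white noise of any variance to $X$. For a stationary mixing image, the limit is zero.*

**(Conclusion)** Even if training cleans the ordinary power spectrum, the repeated frequencies reappear after a local nonlinear filter. The filter and the required image size depend on the generator.

### 4.3 Effects of the ReLU operation

Neither invertibility in (a) nor analyticity in (b) can be dropped.

**Theorem 4.3** (Proof in Appendix A.7). *Fix any $s$ and any stationary law $\nu$ on $([-1,1]^c)^{\mathbb Z^2}$. Let $Z$ have one channel, with independent entries uniform on $[-1,1]$. There are finite ReLU networks $D_N$ with upsampling ratio $s$ such that every $D_NZ$ is exactly stationary and $D_NZ$ converges in law to $\nu$.*

**(Conclusion)** With $C=1$ and $s\ge2$, no nonconstant analytic network turns these latents into a stationary image. ReLU networks produce a dense set of stationary laws, at the cost of invertibility.

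## 5 Examples

We check the sharpness of Theorem 3.2 by explicit constructions.

### 5.1 Verifying the divisibility condition

Suppose $C=qC'$ and $C\le cs^2$. Each $s\times s$ block contains $q$ points of $\Gamma$. Assign $C'$ latent channels to each point. Write these values in the corresponding translate of a fixed fundamental domain of $\Gamma$, which has $cs^2/q\ge C'$ entries, and fill the other entries with zeros. This decoder is a linear isometry with $\Gamma$-invariant range, so all three defects vanish.

### 5.2 Verifying the dependence on the Lipschitz constant

Let $C=c=1$ and $s,N\ge2$. Decode each latent value $a$ into the block with entries

$$
a,\ \sin(\pi Na),\ \sin(\pi N^2a),\ \dots,\ \sin(\pi N^{s^2-1}a).
$$

With $\Lambda=\pi N^{s^2-1}$, we have $\mathrm{Loss}=\mathrm{Check}=0$.

Given a target block in $[-1,1]^{s^2}$, start with $|a|\le1-2/N$ within $2/N$ of its first entry. For $j=1,2,\dots$, move $a$ by at most $N^{-j}$ to match the $j$-th sine. Later moves change that sine by at most $2\pi/N$, and the first entry ends with error at most $4/N$. Hence

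$$
\mathrm{Alias}_1\le2\pi(\pi/\Lambda)^{1/(s^2-1)}.
$$

For fixed $s$, the optimal defect therefore lies between two negative powers of $\Lambda$.

### 5.3 Verifying the role of locality

On a fixed $N\times N$ torus with $N$ odd, trigonometric interpolation to an $sN\times sN$ grid is injective, and its linear range is shift-invariant. Its kernel spans the whole torus and changes with $N$. Thus the divisibility law does not extend to global operations at one fixed resolution.

## 6 Conclusion

We have shown that a decoder can preserve its latent code and hide its upsampling grid only when it has an integer number of latent dimensions per pixel. The obstruction holds for all weights and continuous activations, and it is stable under errors. It forces peaks at the repeated frequencies, while non-invertible ReLU decoders can avoid it. We have not determined the best exponent $k$ or the sample size needed for detection, and the proof is specific to two-dimensional grids.

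## Appendix A. Proofs of the theoretical findings

We begin with a notion of dimension that tolerates small errors.

**Conventions.** Theorem 3.2 will be proved by ruling out a sequence of counterexamples. Through Appendix A.3, all spaces, maps and parameters, including $C,s,\Gamma,w,r$, depend on a suppressed index $n$. Statements are meant for all large $n$, and integer sequences that eventually agree are identified. The letter $k$ denotes integers independent of $n$. Products carry the maximum norm. Put

$$
r_j=w^{-j}(r),\qquad\text{so that}\qquad w(r_j)=r_{j-1},\quad 2r_j\le r_{j-1}.
$$

A map $f$ between normed spaces is *controlled* if $f(0)=0$ and $f$ has modulus $w^k$ for some $k$. We write $f\approx g$ if, for some $k$,

$$
\|fx-gx\|\le r_{n-k}\qquad\text{whenever }\|x\|\le r_k.
$$

This is an equivalence relation on controlled maps. It respects products and composition, since each such operation only increases $k$ by a bounded amount.

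A *projector* is a controlled self-map $e$ with $ee\approx e$. Write $e\cong e'$ if there are controlled maps $a,b$ with $ba\approx e$ and $ab\approx e'$. In that case $ae\approx e'a$ and $be'\approx eb$. The relation $\cong$ is an equivalence relation compatible with products. It holds when $e\approx e'$, when $e'=e\times0$, and when $e'$ is conjugate to $e$ by controlled maps that are inverse up to $\approx$.

For a fixed real $\theta\in(0,\frac12)$ and $j=\lfloor\theta n\rfloor$, define

$$
U_\theta=\{x:\|ex-x\|<r_{n-j}\},\qquad
\mathcal H_\theta(e)=H_*\big(U_\theta,\ U_\theta\cap\{\|x\|>r_j\};\ \mathbb Q\big),
$$

using singular homology. For $\theta<\theta'$, inclusion gives a *transition* $\mathcal H_\theta(e)\to\mathcal H_{\theta'}(e)$. We write $\dim e=d$ if, for each fixed $\theta<\theta'$ and all large $n$, the image of this transition is one-dimensional and lies in degree $d$.

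**Lemma A.1.**

*(i) The identity of $\mathbb R^d$ has dimension $d$.*

*(ii) If $e\cong e'$ and $\dim e'=d$, then $\dim e=d$.*

*(iii) The product $e\times e'$ has a dimension if and only if both factors do. In that case $\dim(e\times e')=\dim e+\dim e'$.*

*Proof.* Part (i) is the homology of $\mathbb R^d$ relative to the complement of a ball.

For (ii), choose one $k$ for $e,e',a,b$ and the relations between them. By excision, we may intersect each pair with the open ball of radius $r_k$ or $r_{2k}$. The maps $a,b$ send the smaller ball into the larger.

Fix $\theta<\theta'<\theta''$, with corresponding integers $j,j',j''$. The quantities $j$, $j'-j$, $j''-j'$ and $n-2j''$ all tend to infinity. For $x\in U_\theta(e)$ with $\|x\|<r_k$,

$$
\begin{aligned}
\|e'ax-ax\|&\le r_{n-k}+r_{n-j-k}<r_{n-j'},\\
\|bax-x\|&\le r_{n-k}+r_{n-j}\le r_{n-j-1}\le r_{j+1}.
\end{aligned}
$$

If also $\|x\|>r_j$, then $\|bax\|>r_{j+1}$, and hence $\|ax\|>r_{j+1+k}\ge r_{j'}$. So $a$ induces $a_*:\mathcal H_\theta(e)\to\mathcal H_{\theta'}(e')$. Likewise $b$ induces $b_*:\mathcal H_{\theta'}(e')\to\mathcal H_{\theta''}(e)$. These maps commute with transitions.

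Every $y$ on the segment from $x$ to $bax$ satisfies

$$
\|ey-y\|\le r_{n-j-1-k}+r_{n-j}+r_{n-j-1}<r_{n-j''}.
$$

It also satisfies $\|y\|>r_{j''}$ whenever $\|x\|>r_j$. The straight-line homotopy therefore shows that $b_*a_*$ is the transition of $e$.

Consequently, each transition of $e$ factors through the transition of $e'$ over any interval strictly inside its own. The same holds with $e$ and $e'$ exchanged. Comparing ranks in each degree proves (ii).

For (iii), the pair defining $\mathcal H_\theta(e\times e')$ is exactly the product of the two open pairs. By the Künneth theorem, its transitions are tensor products of the transitions of the factors. A tensor product of graded linear maps has rank one exactly when both maps do, and then the degrees add.

It remains to check that the degree for a factor does not depend on the interval $(\theta,\theta')$. Any two intervals lie in a common larger one. The transition over the larger interval is nonzero and factors through both, so their degrees agree. ∎

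### A.1 An index for maps supported near a line

Let $V_m=\ell^\infty(\mathbb Z^2;\mathbb R^{mC})$, viewed as $m$ sheets. We write $f\oplus g$ for maps acting on separate groups of sheets. The map $\pi_A$ sets all sites outside $A$ to zero. A map has *radius* $R$ if each output site depends only on input sites within distance $R$. Radii may grow arbitrarily with $n$.

Consider controlled self-maps of $V_m$ of finite radius, modulo $\approx$. Let $\mathcal G_m$ be the group of invertible elements.

Say that $f$ and $g$ *agree far above* if $\pi_Af\approx\pi_Ag$ for some upper half-plane $A$, and define *far below* similarly. Both relations respect composition, because radii are finite. Hence the elements that agree with the identity both far above and far below form a normal subgroup $\mathcal N_m$.

**Lemma A.2.** *There are homomorphisms $\operatorname{ind}$ from the groups $\mathcal N_m$ to integer sequences with the following properties.*

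*(i) The unit right shift of one row of one sheet has index $C$. A coordinate permutation in $\mathcal N_m$ that preserves every column has index $0$.*

*(ii) $\operatorname{ind}(hfh^{-1})=\operatorname{ind}f$ for all $h\in\mathcal G_m$ and $f\in\mathcal N_m$.*

*Proof.* **Restriction to a band.** Let $f\in\mathcal N_m$. Take a horizontal band outside which $f$ agrees with the identity, and widen it by the radius of $f$. On the resulting band $B$, we have $f\approx f_B\times\mathrm{id}$ with $f_B=\pi_Bf\pi_B$. The inverse splits in the same way, because it also commutes with $\pi_B$ up to $\approx$ and agrees with the identity outside $B$.

We can thus treat finitely many elements as invertible maps on one band. Let $\mu$ be the number of real coordinates in a column of the band. Let $\pi_{<a}$ and $\pi_{\ge a}$ select columns.

**Cutting out an interval.** Suppose $f$ and $f^{-1}$ have radius $R$. The map $f\pi_{\ge a}f^{-1}$ vanishes on columns before $a-R$ and agrees with the identity from column $a+R$ on. Its remaining outputs depend only on the columns $I=[a-3R,a+3R)$. Splitting the band into the part left of $I$, the part $I$, and the part right of $I$, we obtain

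$$
f\pi_{\ge a}f^{-1}\approx0\times\rho\times\mathrm{id},\qquad
f\pi_{<a}f^{-1}\approx\mathrm{id}\times\lambda\times0, \tag{1}
$$

for projectors $\rho,\lambda$. The second formula is proved in the same way as the first. Define

$$
e(f,a;g,b)=(f\pi_{\ge a}f^{-1})(g\pi_{<b}g^{-1}).
$$

Below, consecutive cut positions are always separated by at least a sufficiently large absolute multiple of the radii involved. By (1), $e(f,a;g,b)$ is then a projector. Conjugation gives

$$
e(hf,a;hg,b)\cong e(f,a;g,b). \tag{2}
$$

For $a<b<d$, we claim that

$$
e(f,a;h,d)\cong e(f,a;g,b)\times e(g,b;h,d). \tag{3}
$$

By (2), we may assume $g=1$. By (1), the left side splits at column $b$ as $e_1\times e_2$, up to $\approx$. The factors on the right are $e_1\times0$ and $0\times e_2$, up to $\approx$. This proves (3).

Applying (3) twice, with $a'$ far to the left and $b'$ far to the right, gives

$$
e(1,a';1,b')\cong e(1,a';f,a)\times e(f,a;g,b)\times e(g,b;1,b').
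$$

The left side is equivalent to the identity of $\mathbb R^{\mu(b'-a')}$. By Lemma A.1, $e(f,a;g,b)$ has a dimension.

**The index.** Put

$$
\Delta(f,g)=\dim e(f,a;g,b)-\mu(b-a).
$$

By (2), $\dim e(g,b;g,d)=\mu(d-b)$. So (3) shows that moving $b$ far to the right does not change $\Delta$, and the same holds for moving $a$ far to the left. Thus $\Delta$ does not depend on the cuts. Equations (2) and (3) now give

$$
\Delta(hf,hg)=\Delta(f,g),\qquad\Delta(f,h)=\Delta(f,g)+\Delta(g,h).
$$

Therefore

$$
\operatorname{ind}f=\Delta(1,f)=\dim\big(\pi_{\ge0}f\pi_{<b}f^{-1}\big)-\mu b \tag{4}
$$

satisfies $\operatorname{ind}(fg)=\Delta(1,f)+\Delta(f,fg)=\operatorname{ind}f+\operatorname{ind}g$.

Widening the band, or adding sheets on which $f$ is the identity, adds the same amount to both terms of (4). So the index is well defined, and $\operatorname{ind}(f\oplus1)=\operatorname{ind}(1\oplus f)=\operatorname{ind}f$. Part (i) follows from (4) by counting coordinates.

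**Conjugation.** Let $P\in\mathcal N_{2m}$ swap the two groups of $m$ sheets on $B$. Then $P(f\oplus1)P^{-1}=1\oplus f$ in $\mathcal G_{2m}$. Conjugate this identity by $h\oplus1$, which commutes with $1\oplus f$. We get

$$
P'(hfh^{-1}\oplus1)P'^{-1}=1\oplus f,
$$

where $P'\in\mathcal N_{2m}$ by normality. Taking indices proves (ii). ∎

### A.2 A pairing of fractional shifts

**Lemma A.3.** *Let $\varphi_t$, $t\in\Gamma$, be self-maps of $V_1$ of finite radius. Suppose that, for all sequences $t,u\in\Gamma$ and $v\in\mathbb Z^2$, the map $\varphi_t$ is controlled and*

$$
\varphi_u\varphi_t\approx\varphi_{u+t},\qquad\varphi_{sv}\approx\sigma_v.
$$

*Then $q$ divides $C$ for all large $n$.*

*Proof.* Each $\varphi_t$ lies in $\mathcal G_1$, with inverse $\varphi_{-t}$. Let $S$ swap two sheets on the rows $y\ge0$. In $\mathcal G_2$, put

$$
h_t=\varphi_t\oplus1,\qquad\beta_u=h_uSh_{-u}S.
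$$

The element $\beta_u$ agrees with $\varphi_u\oplus\varphi_{-u}$ far above and with the identity far below. The $\varphi_t$ commute in $\mathcal G_1$. Writing $[f,g]=fgf^{-1}g^{-1}$, we therefore have

$$
[h_t,\beta_u]\in\mathcal N_2,\qquad\beta_{u+u'}^{-1}\beta_u\beta_{u'}\in\mathcal N_2.
$$

Define $\Omega(t,u)=\operatorname{ind}[h_t,\beta_u]$.

**Additivity.** We use the identities

$$
[ff',g]=f[f',g]f^{-1}\,[f,g],\qquad[f,gg']=[f,g]\,g[f,g']g^{-1}.
$$

By Lemma A.2(ii), the first makes $\Omega$ additive in $t$. That lemma also gives $\operatorname{ind}[f,g]=0$ whenever $g\in\mathcal N_2$. By the second identity, we may thus replace $\beta_{u+u'}$ by $\beta_u\beta_{u'}$, and $\Omega$ is additive in $u$.

**Values on whole shifts.** Let $t_1=(s,0)$ and $t_2=(0,s)$. For these shifts, all maps involved are represented by coordinate permutations.

On rows $y\ge0$, the map $\beta_{t_2}$ moves the first sheet up one row. It moves rows $y\ge1$ of the second sheet down, and it transfers row $0$ of the second sheet to row $0$ of the first. Thus it carries the first sheet onto the first sheet minus row $0$.

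Consequently, $\beta_{t_2}h_{t_1}^{-1}\beta_{t_2}^{-1}$ shifts every row of the first sheet to the left, except row $0$. So $[h_{t_1},\beta_{t_2}]$ is the right shift of that one row, and $\Omega(t_1,t_2)=C$.

On rows $y\ge0$, the map $\beta_{t_1}$ shifts the first sheet right and the second sheet left. Its conjugate by $h_{t_2}$ does the same, except that it fixes row $0$ of the first sheet. So $[h_{t_2},\beta_{t_1}]$ is the left shift of that row, and $\Omega(t_2,t_1)=-C$.

Finally, $[h_{t_1},\beta_{t_1}]$ is the identity, and $[h_{t_2},\beta_{t_2}]$ preserves columns. Both have index zero.

**Returning to a fixed $n$.** Since $s$ may grow with $n$, we need additivity for all shifts simultaneously. Given $n,t,u$, write the commutator and its inverse as words in $h_{\pm t},h_{\pm u},S$. Let $R$ be the sum of the radii of the letters. Outside the rows $|y|\le R$, these words act as though $S$ were the full swap or the identity.

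Evaluate (4) with both $b$ and the half-width of the band equal to $n(R+1)$. Read the dimension as the lowest degree in which $\mathcal H_{1/8}\to\mathcal H_{3/8}$ is nonzero, or as $0$ if there is none. This defines an integer $\Omega_n(t,u)$.

Along any sequences $t,u$, these choices are eventually large enough for (4), so $\Omega_n(t,u)$ represents $\Omega(t,u)$. If $\Omega_n$ failed to be biadditive for infinitely many $n$, choosing a failing triple for each such $n$ would contradict the additivity above.

Thus, for large $n$, $\Omega_n$ is an integer-valued bilinear form on $\Gamma$. Its values on $t_1,t_2$ force

$$
\Omega_n(t,u)=\frac{C}{s^2}\det(t,u).
$$

A basis of $\Gamma$ has determinant $\pm s^2/q$. Hence $C/q$ is an integer. ∎

### A.3 Proof of Theorem 3.2

Suppose no absolute constant works. Then for every $n$ there is an instance with $q\nmid C$ in which all three defects are less than $r_n$. We construct maps as in Lemma A.3.

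**A local encoder.** Let $\|\cdot\|_{p,R}$ be the supremum over pixels within distance $R$ of $p$. The sets

$$
\{(z,z')\in Q^2:\ \|z_0-z'_0\|\ge w(\|Dz-Dz'\|_{0,R})+r_n\}
$$

are compact and decrease with $R$. Their intersection is empty, because $\mathrm{Loss}<r_n$. Choose $R$ for which the set is empty. For each latent site $i$ and channel $\ell$, put

$$
(Ex)_{i,\ell}=\inf_{z\in Q}\big[z_{i,\ell}+w(\|x-Dz\|_{si,R})\big].
$$

The map $E$ has a finite receptive field. It has modulus $w$, since $w$ is subadditive. Equivariance of $D$ and the choice of $R$ give $\|EDz-z\|\le r_n$ on $Q$.

**A local decoder.** Define $(D'z)_p$ by clipping $z$ to $Q$, zeroing the sites farther than $R'$ from $\lfloor p/s\rfloor$, and evaluating $D$ at $p$. Then $D'$ has modulus $w$ on $V_1$. By uniform continuity in the product topology and equivariance, a large $R'$ gives $\|D'z-Dz\|\le r_n$ on $Q$.

**Fractional shifts.** Put

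$$
\varphi_tz=E\tau_tD'z-E\tau_tD'(0).
$$

This map fixes $0$, has finite radius, and has modulus $w^2$.

Write $x\sim y$ if $\|x-y\|\le r_{n-k}$ for an absolute $k$. Since $\mathrm{Check}<r_n$, we have $E\tau_tD(0)\sim ED(0)\sim0$. Therefore $\varphi_tz\sim E\tau_tDz$ on $Q$. In particular,

$$
\varphi_{sv}z\sim ED\sigma_vz\sim\sigma_vz.
$$

Now let $\|z\|\le r_2$, so that $\varphi_tz\in Q$. Since $\mathrm{Alias}_r<r_n$, some $z'\in Q$ satisfies $\tau_tDz\sim Dz'$. Then $\varphi_tz\sim z'$, and so $D\varphi_tz\sim\tau_tDz$. It follows that

$$
\varphi_u\varphi_tz\sim E\tau_uD\varphi_tz\sim E\tau_{u+t}Dz\sim\varphi_{u+t}z.
$$

Lemma A.3 gives $q\mid C$ for large $n$, a contradiction. ∎

### A.4 Proof of Corollary 3.3

We first note that an equivariant map, continuous for the product topologies on a compact invariant set, has a modulus. Up to shifts, it has finitely many coordinate functions. These are bounded and uniformly continuous in the product topology, and hence in the supremum norm. Take a concave majorant of their common modulus of continuity and add the function $2a$.

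We also use Smith's fixed point theorem: a finite $p$-group acting by homeomorphisms on $\mathbb R^C$ has a fixed point (Bredon, 1972, Chapter III).

By passing to each Sylow subgroup of $\Gamma/s\mathbb Z^2$, we may assume that $q$ is a prime power. The maps $\psi_t=D^{-1}\tau_tD$ form an action of $\Gamma$ by homeomorphisms, with $\psi_{sv}=\sigma_v$. They commute with $\sigma_v$ and so preserve the constant codes.

Thus $\Gamma/s\mathbb Z^2$ acts on $\mathbb R^C$ or on $[-1,1]^C$. In the second case it preserves the open cube, by invariance of domain. Smith's theorem gives a fixed constant code $z^*$, with value in the open cube in the second case.

Choose $\varepsilon>0$ so that $z^*+\varepsilon Q$ lies in the domain, and set $\widetilde Dz=D(z^*+\varepsilon z)$. We check its three defects.

- Choose one modulus for $\widetilde D$ and its inverse. Then $\mathrm{Loss}=0$.
- Since $z^*$ is fixed, $\mathrm{Check}=0$.
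- Each $\psi_t$ fixes $z^*$ and has a modulus on $z^*+\varepsilon Q$. Only finitely many $t$ matter, so a small $r$ gives $\psi_t(z^*+\varepsilon rQ)\subseteq z^*+\varepsilon Q$. Hence $\mathrm{Alias}_r=0$.

Theorem 3.2 now forces $q\mid C$. ∎

### A.5 Proof of Corollary 4.1

For $M\ge\rho$, apply Theorem 3.2 to $z\mapsto D(Mz)/M$, with $w(a)=\Lambda a$ and $r=\rho/M$. The information loss is zero, and the checkerboard defect is less than $r\Lambda^{-k}$. So $\mathrm{Alias}_r\ge r\Lambda^{-k}$. This gives $z$ and $t$ satisfying the claim for all $\|z'\|\le M$.

If $\|z'\|>M$, then

$$
\|\tau_tDz-Dz'\|\ge M/\Lambda-\Lambda\rho-\mathrm{Check}.
$$

Choosing $M$ large at the outset completes the proof. ∎

### A.6 Proof of Theorem 4.2

**Non-stationarity in case (a).** The support of $X$ is the range of $D$. If $X$ were stationary, this range would be shift-invariant, contrary to Corollary 3.3.

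**Non-stationarity in case (b).** Suppose $X$ is stationary. Choose an output channel in which some pixel depends on the code. Let $f_p$ be the analytic function giving pixel $p$ of this channel. Consider the gradients $\nabla f_p$ as vectors over the field of fractions of real-analytic functions of finitely many latent variables.

Let $A$ be a finite set of pixels. If its gradients are independent, some maximal Jacobian minor is a nonzero analytic function and so vanishes only on a null set. Then $(f_p(Z))_{p\in A}$ has a density. If the gradients are dependent, every point is critical, and Sard's theorem places this random vector in a null set. Independence of the gradients is therefore determined by the law of $X$, so it is invariant under all translations of $A$.

An $N\times N$ box depends on at most $C(N/s+O(1))^2$ latent variables, which is less than $N^2$ for large $N$. So there is a minimal dependent set $A$, and all its translates are minimal dependent.

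In each translate, the gradient at the lexicographically last pixel is spanned by the others. In a box, every pixel farther than $\operatorname{diam}A$ from the boundary therefore has its gradient spanned by those at earlier pixels of the box. By induction, the gradients of the box have rank $O(N)$.

On the other hand, translates of a nonconstant $f_p$ along a sufficiently sparse sublattice of $s\mathbb Z^2$ use disjoint sets of variables. They give at least a constant times $N^2$ independent gradients, a contradiction.

**The peak.** Characteristic functions determine finite marginals. So for some finitely supported $\xi$, the function $g(t)=\mathbb E Y_t$ is nonconstant. It is $s\mathbb Z^2$-periodic, and hence

$$
\gamma=s^{-2}\sum_{t\in\{0,\dots,s-1\}^2}g(t)\,e^{-2\pi\mathrm i\langle\kappa,t\rangle/s}\ne0
$$

for some $\kappa\ne0$. The pointwise ergodic theorem, applied to each coset of $s\mathbb Z^2$, gives the stated limit.

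Independent white noise of variance $\eta^2$ preserves ergodicity and multiplies $g$ by $e^{-\eta^2\|\xi\|_2^2/2}$. A stationary mixing image is ergodic under $s\mathbb Z^2$ and has constant $g$, so its limit is zero. ∎

### A.7 Proof of Theorem 4.3

We simulate a version of Matheron's dead leaves model, with leaf positions chosen by Matérn's hard-core thinning. The difficulty is that a continuous network cannot make discrete choices, and its transitions between choices must not reveal the grid. After an affine change, the latents are uniform on $[0,1]$.

**Step 1: a gate that preserves uniformity.** Put

$$
\operatorname{tent}(a)=1-|2a-1|,\qquad a\odot b=\operatorname{tent}(\min(a,b)).
$$

The gate vanishes if either input is zero. If $a$ is uniform and $b$ is either $1$ or an independent uniform variable, then $a\odot b$ is uniform. Indeed, in the second case the minimum has density $2(1-x)$, and folding gives the density $(1-y/2)+y/2=1$.

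**Step 2: discrete labels with independent amplitudes.** Let $\mu$ be a probability law with finite support $\mathcal A$. Let $J=\{-1,0,1\}^2$ and $0<\zeta<1$. List the subsets of $J$ in cyclic Gray order starting from $\varnothing$, so that consecutive subsets differ in one element.

Partition $[0,1]$ into intervals indexed by $(\alpha,T)$, where $T$ runs through this list for each $\alpha\in\mathcal A$ in turn. Give the interval $(\alpha,T)$ the length

$$
\mu(\alpha)\,\zeta^{|T|}(1-\zeta)^{9-|T|}.
$$

Split each interval into three cells with relative lengths $(1-\zeta)/2$, $\zeta$ and $(1-\zeta)/2$. Define the following functions.

- The function $g$ is a tent of height one on each middle cell and is zero elsewhere.
- The function $m_{j,\alpha}$ vanishes outside the intervals $(\alpha,T)$ with $j\in T$. On such an interval it equals $1$, with two exceptions. It rises linearly from $0$ across the first cell if $j$ is absent from the preceding subset. It falls linearly to $0$ across the last cell if $j$ is absent from the following subset.

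These functions are continuous and piecewise linear. On each cell at most one of them is nonconstant, and that one has uniform values.

Enumerate $J$ as $j_1,\dots,j_9$. For a site $i$ and a pattern $a\in\mathcal A^J$, compute from left to right

$$
y_{i,a}=g(Z_i)\odot m_{j_1,a_{j_1}}(Z_{i+j_1})\odot\cdots\odot m_{j_9,a_{j_9}}(Z_{i+j_9}).
$$

This is a convolutional ReLU computation. Let $(\alpha_i,T_i)$ index the interval containing $Z_i$. The labels $\alpha_i$ are independent with law $\mu$. The value $y_{i,a}$ vanishes unless $a=(\alpha_{i+j})_{j\in J}$. Let $W_i$ be its value for that pattern.

Call $i$ *active* if $Z_i$ lies in a middle cell and $j\in T_{i+j}$ for every $j$. The events "$Z_i$ lies in a middle cell" and "$j\in T_i$" have probability $\zeta$. They are mutually independent and independent of the labels, and each is used by exactly one site. So sites are active independently with probability $\zeta^{10}$. At inactive sites, $W_i=0$.

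Now condition on all cells. Each latent enters at most one of the $W_i$ through a nonconstant function, and it enters only once. By Step 1, the $W_i$ at active sites are independent and uniform. Thus the $W_i$ are independent of the labels and are i.i.d. with law

$$
(1-\zeta^{10})\,\delta_0+\zeta^{10}\,\mathrm{Unif}[0,1].
$$

**Step 3: an exactly stationary field.** Fix $N\ge2$, and choose $\zeta$ with $\zeta^{10}\ge1-1/N$. Let $\nu_N$ be the law of an $N\times N$ patch of $\nu$, rounded to multiples of $1/N$.

Choose $\mu$ so that $\alpha_i$ specifies, independently for each pixel $p$ of block $i$, a bit $B_p$ with mean $N^{-3/2}$ and an independent patch $P_p\sim\nu_N$. Call $p$ a *root* if $B_p=1$ and all other bits at $\ell^\infty$-distance less than $s$ vanish. This property is determined by the labels of the nine blocks around $p$. Sums of the $y_{i,a}$ therefore give

$$
F_{p,P}=W_{\lfloor p/s\rfloor}\,\mathbf 1[p\text{ is a root and }P_p=P],
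$$

with one channel for each possible patch $P$. One upsampling layer and one convolution place these values on the pixel grid.

Distinct roots lie in distinct blocks. So $F$ has the same law as it would have if every pixel used its own independent copy of $W$. That description does not involve the blocks, and hence $F$ is stationary.

**Step 4: painting.** Start from the zero image. Run through the offsets $h\in\{0,\dots,N-1\}^2$ in lexicographic order. For each offset and each patch $P$, update every channel by

$$
x_p\leftarrow x_p+\max\big\{-2NF_{p-h,P},\ \min\{P(h)-x_p,\ 2NF_{p-h,P}\}\big\}.
$$

The values stay in $[-1,1]$. An update does nothing when $F_{p-h,P}=0$, and it sets $x_p=P(h)$ when $F_{p-h,P}\ge1/N$. These updates form a stride-one ReLU network, so the resulting image $D_NZ$ is exactly stationary.

Fix a finite window $K$. Let $I$ and $I'$ be the intersection and the union of the sets $p-\{0,\dots,N-1\}^2$ over $p\in K$. As $N\to\infty$, the following events have probability tending to one.

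1. No bit is set in $I'\setminus I$, because this set has $O(N)$ pixels.
2. Some bit is set in $I$, because $|I|N^{-3/2}\to\infty$.
3. Every set bit in $I$ is a root with amplitude at least $1/N$, because the expected number of exceptions is $O\big(N^{1/2}(s^2N^{-3/2}+N^{-1})\big)$.

On these events, all pixels of $K$ are last painted by the same root $p^*$, so $x_p=P_{p^*}(p-p^*)$ on $K$. The events and $p^*$ are independent of the patches. Since $\nu$ is stationary, the conditional law of the image on $K$ is the rounded marginal of $\nu$. All finite marginals therefore converge to those of $\nu$. ∎
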